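\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Prevalence of H\"older isolated calmness and sharp minima\\ in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
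\maketitle

\begin{abstract}
We consider lower semicontinuous functions with domains in a bounded closed convex symmetric subset $K$ of a Banach space, and their linear perturbations from a separable norming subspace of the dual. We prove that H\"older sharp minima and H\"older isolated calmness occur for every such function, outside a Haar null set of perturbations, if and only if polynomially many functionals separate the points of $K$ with polynomial accuracy. For solid sets $K\subset\ell_2$, we compute the critical H\"older order exactly. Applications concern Sobolev balls, multipliers in linear semi-infinite optimization, and total variation penalty functions.
\end{abstract}

\section{Introduction}

Kruger, L\'opez, Yang and Zhu \cite{KLYZ} developed derivative tests for $q$-order sharp minima and $q$-order isolated calmness. These tests concern one problem and one prescribed order, and they become exact in finite dimensions. This paper asks whether an infinite-dimensional problem typically has these properties at all, and with which order.

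We study the problems
\[
\text{minimize}\quad f_y(x):=f(x)-\ang{y,x},
\]
where $f$ is lower semicontinuous, not necessarily convex, and has its domain in a given bounded set $K$. In $\R^n$ the answer does not depend on $K$. Alexandrov's theorem \cite{Ale}, applied to the conjugate of $f$, gives a second-order sharp minimizer for almost every $y$; see \cite{DIL} for finer results on semi-algebraic functions. In infinite dimensions there are results on generic well-posedness \cite{Ste}, on uniqueness for almost every parameter \cite{Mor}, and on second-order differentiability at a dense set of points \cite{Wan}. They give no rate for almost every $y$. On the other hand, a linear problem over a convex body in $\ell_2$ can be ill-posed for almost every objective \cite{MM}. To our knowledge, the sets $K$ which guarantee a H\"older rate almost everywhere have not been described before, nor has the best rate been computed.

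In Section~\ref{S2}, we prove a growth estimate for randomly perturbed problems. In Section~\ref{S3}, we show how to construct convex problems for which isolated calmness fails on a set of parameters that is not null.

Section~\ref{S4} contains the first main result, Theorem~\ref{TA}. It applies to every bounded closed convex symmetric set $K$ in the Banach space setting described below. H\"older stability holds almost everywhere for all problems on $K$ if and only if, for some $m$ and all small $\eps$, there are at most $\eps^{-m}$ functionals of norm at most one which detect every $x\in K$ with $\|x\|\ge\eps$ with margin $\eps^m$. In that case one order serves all problems on $K$. Compactness of $K$ is necessary but not sufficient.

Section~\ref{S5} contains the second main result, Theorem~\ref{TB}. If, in addition, $K$ is a solid subset of $\ell_2$, then the critical order of isolated calmness is the infimum of the numbers $q\ge1$ such that
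\[
\sup_{x\in K}\sum_i|x_i/\lambda_i|^{2q/(q+1)}<+\infty\quad\text{for some positive sequence }\lambda\in\ell_{2q}.
\]
The critical order of sharp minima is larger by one. We do not decide in general what happens at the critical order itself. The formula is applied in Section~\ref{S6} to linear semi-infinite optimization and in Section~\ref{S7} to total variation penalty functions.

Throughout, $X$ is a real Banach space and $Y$ is a closed separable subspace of $X^*$ which is \emph{norming}: $\|x\|=\sup_{y\in\B_Y}\ang{y,x}$ for all $x\in X$. Here $\B$ denotes the closed unit ball. For instance, $Y$ can be a separable dual or a separable predual of $X$. The set $K\subset X$ is nonempty, bounded, closed, convex and symmetric, and $K\ne\{0\}$. We write $\F(K)$ for the class of proper lower semicontinuous functions $f:X\to\R\cup\{+\infty\}$ with $\dom f\subset K$, and $S_f(y)$ for the set of global minimizers of $f_y$, $y\in Y$. In the proofs we may rescale so that $K\subset\B_X$.

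A subset of $Y$ is \emph{Haar null} if it lies in a Borel set $N$ for which there is a Borel probability measure $\mu$ on $Y$ with $\mu(N+y)=0$ for all $y\in Y$. The measure can be taken to have compact support. Countable unions of Haar null sets are Haar null, nonempty open sets are not, and in finite dimensions Haar null means Lebesgue null; see \cite{Chr,HSY}. A property holds for \emph{almost every} $y$, or is \emph{prevalent}, if it holds outside a Haar null set. The letters $c$ and $C$ denote positive constants which may change from line to line, and $\alpha_+:=\max\{\alpha,0\}$.

\section{Sharp minima under random linear perturbations}\label{S2}

We use the conventions of \cite[Definitions~3.1 and 3.12]{KLYZ}.

\begin{definition}
Let $q>0$.
\begin{enumerate}
\item
A point $\bar x\in\dom f$ is a \emph{$q$-order sharp minimizer} of $f$ with modulus $\tau>0$ if $\tau\|x-\bar x\|^q\le f(x)-f(\bar x)$ for all $x$ near $\bar x$. It is \emph{global} if this holds for all $x\in X$.
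\item
A mapping $S:Y\rightrightarrows X$ has the \emph{$q$-order isolated calmness} property at a point $(\bar y,\bar x)$ of its graph if, for some $\tau>0$, we have $\tau\|x-\bar x\|^q\le\|y-\bar y\|$ for all $(y,x)$ near $(\bar y,\bar x)$ with $x\in S(y)$.
\end{enumerate}
\end{definition}

If $x\in S_f(y)$ and $\bar x\in S_f(\bar y)$, then $f_{\bar y}(x)-f_{\bar y}(\bar x)\le\ang{y-\bar y,x-\bar x}$. Hence, if $\bar x$ is a $(q+1)$-order sharp minimizer of $f_{\bar y}$, then $S_f$ has the $q$-order isolated calmness property at $(\bar y,\bar x)$.

\begin{definition}
The \emph{critical order} $q(K)$ is the infimum of all $q>0$ such that, for every $f\in\F(K)$, the function $f_y$ has a global $(q+1)$-order sharp minimizer for almost every $y\in Y$. Here $\inf\emptyset=+\infty$.
\end{definition}

Since $K$ is bounded, every $q>q(K)$ has this property. The number $q(K)$ is monotone in $K$, and does not change under dilations of $K$ or isomorphisms of Hilbert spaces.

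All our positive results come from the next proposition. In it, $\zeta_1,\zeta_2,\ldots$ are independent random variables with density $\frac12e^{-|s|}$.

\begin{proposition}\label{P1}
Let $K$ be compact, $f\in\F(K)$, $r\ge1$ and $t>0$. Let $w_i\in Y$ and $c_i\ge0$ be such that $Z:=\sum_i\zeta_iw_i$ converges almost surely and
\[
\sum_ic_i|\ang{w_i,x}|^r\le1\quad\text{for all }x\in K.
\]
Let $G$ be the set of all $y\in Y$ for which there is an $\bar x\in K$ satisfying
\begin{equation}\label{growth}
f_y(x)\ge f_y(\bar x)+2^{-r}t\sum_ic_i|\ang{w_i,x-\bar x}|^{r+1}\quad\text{for all }x\in K.
\end{equation}
Then $G$ is closed, and $\Prob(y_0+Z\in G)\ge e^{-(r+1)t}$ for every $y_0\in Y$.
\end{proposition}

\begin{proof}
Define $G_n$ like $G$, but restrict the sum in \eqref{growth} to $i\le n$ and subtract $2/n$ from the right-hand side. By the compactness of $K$ and the lower semicontinuity of $f$, the sets $G_n$ are closed and decrease to $G$. It suffices to prove the estimate for a fixed $G_n$.

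Condition on $\zeta_i$, $i>n$, and absorb $y_0+\sum_{i>n}\zeta_iw_i$ into $f$. The objective becomes $f(x)-\ang{s,Ax}$, where $Ax:=(\ang{w_i,x})_{i\le n}$ and $s\in\R^n$ has the law $\mu$ with density $2^{-n}e^{-\|s\|_1}$. Set $\psi(u):=t\sum_{i\le n}c_i|u_i|^{r+1}$. Since $r+1\ge2$, Clarkson's inequality for real numbers gives
\begin{equation}\label{clark}
\psi(u)+\psi(\bar u)-2\psi\Big(\frac{u+\bar u}2\Big)\ge2^{-r}t\sum_{i\le n}c_i|u_i-\bar u_i|^{r+1}.
\end{equation}
Choose affine functions $l_1,\ldots,l_M$, tangent to $\psi$ at points of the compact set $A(K)$, such that $\tilde\psi:=\max_kl_k\ge\psi-1/n$ on $A(K)$. Then $\tilde\psi\le\psi$, and the gradients $p_k$ of $l_k$ satisfy $\|p_k\|_1\le(r+1)t$.

Consider the finite convex functions
\[
V(s):=\max_{x\in K}\{\ang{s,Ax}-f(x)\},\qquad
\tilde V(s):=\max_{x\in K}\{\ang{s,Ax}-f(x)+\tilde\psi(Ax)\}.
\]
They are differentiable on Borel sets $D$ and $\tilde D$ of full Lebesgue measure. At a point of differentiability, the gradient equals $Ax$ for every maximizer $x$. For $u\in\R^n$, let $k(u)$ be the least $k$ with $l_k(u)=\tilde\psi(u)$. The Borel sets $\Omega_k:=\{s\in\tilde D\mid k(\nabla\tilde V(s))=k\}$ partition $\tilde D$.

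Let $s\in\Omega_k$, let $\bar x$ be a maximizer in the definition of $\tilde V(s)$, and put $\bar u:=A\bar x$. Then $p_k\in\partial\tilde\psi(\bar u)$. For $x\in K$ and $u:=Ax$, we get
\begin{align*}
\big[f(x)-\ang{s+p_k,u}\big]-\big[f(\bar x)-\ang{s+p_k,\bar u}\big]
&\ge\tilde\psi(u)-\tilde\psi(\bar u)-\ang{p_k,u-\bar u}\\
&\ge\tilde\psi(u)+\tilde\psi(\bar u)-2\tilde\psi\Big(\frac{u+\bar u}2\Big).
\end{align*}
By \eqref{clark}, the parameter $s+p_k$ satisfies the condition defining $G_n$. The last expression is also nonnegative, so $\bar x$ is a maximizer in the definition of $V(s+p_k)$. If $s+p_k\in D$, it follows that $k=k(\nabla V(s+p_k))$. Thus the sets $(\Omega_k+p_k)\cap D$ are pairwise disjoint, and the conditional probability of $G_n$ is at least
\[
\sum_k\mu(\Omega_k+p_k)\ge\sum_ke^{-\|p_k\|_1}\mu(\Omega_k)\ge e^{-(r+1)t}.\qedhere
\]
\end{proof}

\begin{remark}
Estimating the measure of good parameters by mapping all parameters into them is the idea behind the Alexandrov--Bakelman--Pucci estimate and Jensen's lemma \cite{Jen}. It also underlies Ta-Shma's proof \cite{TaS} of the isolation lemma \cite{MVV}. For related work on randomly perturbed objectives, see \cite{BV,Fri} in discrete optimization and \cite{Ota} on near-maximizers of Gaussian processes. The freedom to take $r>1$ will produce the exact orders in Section~\ref{S5}.
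\end{remark}

\section{Failure of isolated calmness on sets that are not null}\label{S3}

To show that a set is not Haar null, one must deal with all probability measures on $Y$, including those adapted to the function $f$. In this section we reduce this task to a construction at a single scale. We assume that $K\subset\B_X$ and fix $\rho_0:=1/2000$.

A function $\varphi:Y\to\R$ is \emph{$K$-polyhedral} if it is the maximum of finitely many functions $y\mapsto\ang{y,x}+\gamma$ with slopes $x\in K$ and $\gamma\in\R$. We write
\[
\Delta\varphi(y,h):=\varphi(y+h)+\varphi(y-h)-2\varphi(y),
\]
and denote by $U(\varphi,q,L)$ the open set of all $y$ such that $\Delta\varphi(y,h)>L\|h\|^{1+1/q}$ for some $h\in\B_Y$.

\begin{definition}\label{Dun}
Let $q>0$. The set $K$ is \emph{$q$-unstable} if, for every nonempty finite set $F\subset Y$ and every $L>0$, there are a $K$-polyhedral function $\varphi$ and a random vector $\xi$ with values in a compact subset of $\B_Y$ such that
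\[
\Prob\big(\xi+z\in U(\varphi,q,L)\big)\ge1/4\quad\text{for all }z\in F+\rho_0\B_Y.
\]
\end{definition}

\begin{proposition}\label{P2}
Let $q^*\in(0,+\infty]$, and let $K$ be $q$-unstable for all $q\in(0,q^*)$. Then there are a convex function $f\in\F(K)$ and a Borel set $N\subset Y$ with the following properties:
\begin{enumerate}
\item $S_f(y)\ne\emptyset$ for all $y\in Y$;
\item if $y\in N$, $\bar x\in S_f(y)$ and $q\in(0,q^*)$, then $S_f$ does not have the $q$-order isolated calmness property at $(y,\bar x)$;
\item $N$ is not Haar null.
\end{enumerate}
\end{proposition}

\begin{proof}
Take increasing finite sets $F_j$ with dense union in $Y$, and numbers $q_j\in(0,q^*)$ with $q_j\uparrow q^*$. Let $\varphi_j$ and $\xi_j$ be given by Definition~\ref{Dun} for $q_j$, $F_j$ and $L=4^j$. We can assume that $\varphi_j(0)=0$ and that the $\xi_j$ are independent. Let $Q_j\subset\B_Y$ be a compact set containing the values of $\xi_j$. Put $\eta_k:=(\rho_0/4)^k$, and choose a mapping $k:\N\to\N$ which takes each value infinitely often. Define
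\begin{gather*}
\varphi(y):=\sum_{j\ge1}2^{-j}\eta_{k(j)}\,\varphi_j\big(y/\eta_{k(j)}\big),\\
N:=\big\{y\in Y\mid y/\eta_{k(j)}\in U(\varphi_j,q_j,4^j)\text{ for infinitely many }j\big\}.
\end{gather*}
The function $\varphi$ is convex and $1$-Lipschitz. Set $f(x):=\sup_{y\in Y}\{\ang{y,x}-\varphi(y)\}$ for $x\in K$, and $f(x):=+\infty$ otherwise. This function is convex and lower semicontinuous.

(i) Given $y$, let $x_j$ be any slope of $\varphi_j$ which is active at $y/\eta_{k(j)}$. The point $x(y):=\sum_j2^{-j}x_j$ belongs to $K$ and is a subgradient of $\varphi$ at $y$. Hence $f_y(x(y))=-\varphi(y)$, while $f_y\ge-\varphi(y)$ everywhere. Thus $f$ is proper and $x(y)\in S_f(y)$, for every choice of active slopes.

(ii) Suppose that $S_f$ has the $q$-order isolated calmness property at $(y,\bar x)$. Then $\bar x$ is isolated in the convex set $S_f(y)$, so $S_f(y)=\{\bar x\}$. Fix $J\in\N$. If $y'$ is close to $y$, the first $J$ slopes used in $x(y')$ are also active at $y$. Completing them by slopes active at $y$ gives the point $\bar x$. Hence $\|x(y')-\bar x\|\le2^{1-J}$, and therefore $x(y')\to\bar x$ as $y'\to y$. For all small $h$, isolated calmness now yields
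\[
\Delta\varphi(y,h)\le\ang{h,x(y+h)-x(y-h)}\le C\|h\|^{1+1/q}.
\]
Since $\Delta\varphi(y,h)\le2\|h\|$, the same bound holds for all $h$ with a larger $C$.

Now let $y\in N$ and $q<q^*$. For infinitely many $j$ with $q_j\ge q$, there is a nonzero $h\in\B_Y$ such that, with $\eta:=\eta_{k(j)}$,
\[
\Delta\varphi(y,\eta h)\ge2^{-j}\eta\,\Delta\varphi_j(y/\eta,h)>2^j\eta\|h\|^{1+1/q_j}\ge2^j\|\eta h\|^{1+1/q}.
\]
The first inequality uses the convexity of the other summands. This contradicts the previous bound.

(iii) Let $\mu$ be a probability measure with compact support $Q$, and let $Z$ have law $\mu$ and be independent of all $\xi_j$. Using compactness, choose inductively $j_1<j_2<\cdots$ such that $k(j_n)=n$ and
\[
\eta_n^{-1}\Big(Q+\sum_{l<n}\eta_lQ_{j_l}\Big)\subset F_{j_n}+\frac{\rho_0}2\B_Y.
\]
Put $\Xi:=\sum_n\eta_n\xi_{j_n}$. Since $\eta_n^{-1}\sum_{l>n}\eta_l\le\rho_0/2$, we have $(\Xi+Z)/\eta_n=\xi_{j_n}+z_n$, where $z_n\in F_{j_n}+\rho_0\B_Y$ is independent of $\xi_{j_n}$. Each of the events $\{(\Xi+Z)/\eta_n\in U(\varphi_{j_n},q_{j_n},4^{j_n})\}$ therefore has probability at least $1/4$. So does the event that infinitely many of them occur. Thus $\Prob(\Xi+Z\in N)\ge1/4$, and Fubini's theorem gives a $y_0$ with $\mu(N-y_0)\ge1/4$.
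\end{proof}

\section{Prevalence of H\"older stability in Banach spaces}\label{S4}

The next theorem describes the sets $K$ with $q(K)<+\infty$. Note that in assertion (ii) the order may depend on both the function and the parameter.

\begin{theorem}\label{TA}
Let $X$ be a Banach space, $Y\subset X^*$ a closed separable norming subspace, and $K\subset X$ bounded, closed, convex and symmetric. The following assertions are equivalent:
\begin{enumerate}
\item there is a $q>0$ such that, for every $f\in\F(K)$ and almost every $y\in Y$, the function $f_y$ has a global $(q+1)$-order sharp minimizer;
\item for every convex $f\in\F(K)$ and almost every $y\in Y$, there are $q>0$ and $\bar x\in S_f(y)$ such that $S_f$ has the $q$-order isolated calmness property at $(y,\bar x)$;
\item there is an $m\ge1$ such that, for every $\eps\in(0,1/2]$, one can find $n\le\eps^{-m}$ and $z_1,\ldots,z_n\in\B_Y$ satisfying
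\[
\max_{i\le n}|\ang{z_i,x}|\ge\eps^m\quad\text{for all }x\in K\text{ with }\|x\|\ge\eps;
\]
\item there are an $m\ge1$ and a sequence $(w_i)\subset Y$ with $\sum_i\|w_i\|<+\infty$ such that $\|x\|^m\le\sup_i|\ang{w_i,x}|$ for all $x\in K$.
\end{enumerate}
If {\rm(iv)} holds, then $K$ is compact and {\rm(i)} holds with $q=2m-1$.
\end{theorem}

The main implication is (ii) $\Rightarrow$ (iii). We prepare for it with two lemmas, in which $K\subset\B_X$.

\begin{definition}
Let $\eps,\delta>0$. An \emph{$(\eps,\delta)$-system} is a nonempty finite family of pairs $(v_\alpha,\xi_\alpha)\in X\times\B_Y$, $\alpha\in I$, such that
\begin{gather}
\|v_\alpha\|=1,\quad\eps v_\alpha\in K,\quad\ang{\xi_\alpha,v_\alpha}\ge3/4,\quad|\ang{\xi_\alpha,v_{\alpha'}}|\le1/4\quad(\alpha'\ne\alpha),\notag\\
\frac1{|I|}\sum_{\alpha\in I}|\ang{z,v_\alpha}|\le\delta\|z\|\quad\text{for all }z\in Y.\label{spread}
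\end{gather}
\end{definition}

Thus each direction $v_\alpha$ can be selected by a perturbation of its own, while any single perturbation is small on most of the directions.

\begin{lemma}\label{L1}
Let $q>0$. If there are $(\eps,\delta)$-systems with arbitrarily small ratio $\delta/\eps^q$, then $K$ is $q$-unstable.
\end{lemma}

\begin{proof}
Given $F$ and $L$, put $R:=1+\max_{z\in F}\|z\|$. Since $\eps\le1$ for every system, we can choose a system such that, with $s:=4\delta R$,
\[
8\delta R|F|\le1/2,\qquad4s\le1,\qquad2L(4s)^{1/q}<\eps.
\]
Discard every index $\alpha$ such that $|\ang{z,v_\alpha}|>1/8$ for some $z\in F$. By \eqref{spread}, at least half of the indices remain. Call the remaining set $I'$. Define
\[
\varphi(y):=\eps\max_{\alpha\in I'}\ang{y-\xi_\alpha,v_\alpha}_+,
\]
and let $\xi:=\xi_\alpha$ with $\alpha$ uniformly distributed in $I'$.

Let $z\in F+\rho_0\B_Y$, $y:=\xi_\alpha+z$ and $\theta:=\ang{z,v_\alpha}$. For $\alpha'\in I'\setminus\{\alpha\}$, we have $\ang{y-\xi_{\alpha'},v_{\alpha'}}\le\frac14+\frac18+\rho_0-\frac34<0$. Hence $\varphi(y)=\eps\theta_+$. By \eqref{spread}, $\E|\theta|\le2\delta R$, so $|\theta|\le s$ with probability at least $1/2$. In that case put $h:=4s\xi_\alpha$. Then $\varphi(y+h)\ge\eps(\theta+3s)$ and $\varphi(y-h)\ge0$. Therefore
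\[
\Delta\varphi(y,h)\ge\eps(3s-|\theta|)\ge2\eps s>L(4s)^{1+1/q}\ge L\|h\|^{1+1/q}.\qedhere
\]
\end{proof}

Below, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs. We use the symmetrization and contraction inequalities \cite[Lemma~6.3 and Theorem~4.12]{LT} in the following form. If $\omega_1,\ldots,\omega_n$ are independent copies of a finitely valued random element, independent of the signs, and $\mathcal G$ is a uniformly bounded class of real functions, then
\begin{equation}\label{symm}
\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n|g(\omega_i)|-\E|g(\omega_1)|\Big|\le4\,\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\sigma_ig(\omega_i)\Big|.
\end{equation}

\begin{lemma}\label{L2}
Suppose that there are $q>0$ and $C_0>0$ such that $\eps^q\le C_0\delta$ for every $(\eps,\delta)$-system. Then assertion {\rm(iii)} of Theorem~\ref{TA} holds.
\end{lemma}

\begin{proof}
Put $\beta:=1/(2q+4)$. All constants in this proof depend only on $q$ and $C_0$.

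\emph{Step 1.} We claim that, for $u_1,\ldots,u_n\in K$,
\begin{equation}\label{bessel}
\sum_{i=1}^n\ang{z,u_i}^2\le\|z\|^2\ \text{ for all }z\in Y\quad\Longrightarrow\quad\frac1n\sum_{i=1}^n\|u_i\|\le Cn^{-\beta}.
\end{equation}
Order the vectors by decreasing norm, and fix $k$ with $\eps:=\|u_k\|>0$. For $i\le k$, put $v_i:=u_i/\|u_i\|$ and choose $\xi_i\in\B_Y$ with $\ang{\xi_i,v_i}\ge3/4$. Then $\eps v_i\in K$ and $\sum_{i\le k}\ang{z,v_i}^2\le\eps^{-2}\|z\|^2$. For each $i$, there are at most $16\eps^{-2}$ indices $j$ with $|\ang{\xi_i,v_j}|>1/4$. Join all such pairs $i\ne j$ by edges. The resulting graph has average degree at most $32\eps^{-2}$. By Tur\'an's theorem, it has an independent set of size $M\ge k\eps^2/33$. By the Cauchy--Schwarz inequality, this set defines an $(\eps,\delta)$-system with $\delta=\eps^{-1}M^{-1/2}\le6\eps^{-2}k^{-1/2}$. The hypothesis gives $\|u_k\|\le Ck^{-\beta}$. Summing over $k$ proves \eqref{bessel}.

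\emph{Step 2.} Let $n$ be a power of $2$. For all $x_1,\ldots,x_n\in K$ and $z_1,\ldots,z_n\in\B_Y$, we claim that
\begin{equation}\label{rad}
\E\Big\|\frac1n\sum_{i=1}^n\sigma_ix_i\Big\|\le Cn^{-\beta},\qquad
\E\sup_{x\in K}\Big|\frac1n\sum_{i=1}^n\sigma_i\ang{z_i,x}\Big|\le Cn^{-\beta}.
\end{equation}
For the first estimate, take an $n\times n$ Hadamard matrix $(H_{ki})$ and put $u_k:=\frac1n\sum_iH_{ki}\sigma_ix_i\in K$. Then $\sum_k\ang{z,u_k}^2=\frac1n\sum_i\ang{z,x_i}^2\le\|z\|^2$. Each $u_k$ has the same law as $\frac1n\sum_i\sigma_ix_i$, so it suffices to take expectations in \eqref{bessel}.

For the second estimate, let $\sigma\mapsto x(\sigma)$ be any mapping from $\{-1,1\}^n$ to $K$, and put $u_i:=\E[\sigma_ix(\sigma)]\in K$. Bessel's inequality gives $\sum_i\ang{z,u_i}^2\le\E\ang{z,x(\sigma)}^2\le\|z\|^2$. By \eqref{bessel},
\[
\E\,\frac1n\sum_i\sigma_i\ang{z_i,x(\sigma)}=\frac1n\sum_i\ang{z_i,u_i}\le Cn^{-\beta}.
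\]
Take the supremum over all such mappings and use the symmetry of $K$.

\emph{Step 3.} Put $K_\eps:=\{x\in K\mid\|x\|=\eps\}$. Let $x$ be a finitely valued random element of $K_\eps$. We claim that
\begin{equation}\label{kappa}
\kappa:=\eps^{-1}\sup_{z\in\B_Y}\E|\ang{z,x}|\ge c\,\eps^{(q+1)/\beta}.
\end{equation}
Clearly $\kappa>0$, and we may assume that $\kappa\le1/64$. Let $n$ be the power of $2$ with $1/(64\kappa)<n\le1/(32\kappa)$. For each value $u$ of $x$, fix $\xi(u)\in\B_Y$ with $\ang{\xi(u),u}\ge3\eps/4$. Take independent copies $x_1,\ldots,x_n$ of $x$, and put $v_i:=x_i/\eps$ and $\xi_i:=\xi(x_i)$. By \eqref{symm} and the first estimate in \eqref{rad}, the random variable
\[
\Theta:=\sup_{z\in\B_Y}\frac1n\sum_i|\ang{z,v_i}|
\]
satisfies $\E\Theta\le\kappa+C\eps^{-1}n^{-\beta}\le C\eps^{-1}\kappa^\beta$.

Call an ordered pair $i\ne j$ bad if $|\ang{\xi_i,v_j}|>1/4$. By independence and Markov's inequality, the expected number of bad pairs is at most $4\kappa n^2\le n/8$. Hence there is an outcome with at most $n/2$ bad pairs and with $\Theta\le2\E\Theta$. Delete one index from each bad pair. At least $n/2$ indices remain, and they form an $(\eps,4\E\Theta)$-system. The hypothesis gives $\eps^q\le C\eps^{-1}\kappa^\beta$, which is \eqref{kappa}.

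\emph{Step 4.} Fix $\eps\in(0,1/2]$. Put $\gamma:=c\,\eps^{1+(q+1)/\beta}$, with $c$ so small that $\sup_{z\in\B_Y}\E|\ang{z,x}|>3\gamma$ for every $x$ as in Step~3. Let $P\subset K_\eps$ be finite and nonempty. The convex hull of the vectors $(|\ang{z,x}|)_{x\in P}$, $z\in\B_Y$, meets the open set $(3\gamma,+\infty)^P$. Otherwise a separating functional would define a probability distribution on $P$ contradicting the choice of $\gamma$. Hence there is a finitely valued random element $z$ of $\B_Y$ with $\E|\ang{z,x}|>3\gamma$ for all $x\in P$.

Sample $n$ independent copies of $z$. By \eqref{symm} and the second estimate in \eqref{rad}, there is a power $n\le C\gamma^{-1/\beta}$ of $2$, not depending on $P$, and an outcome $z_1,\ldots,z_n$ such that $\frac1n\sum_i|\ang{z_i,x}|\ge\E|\ang{z,x}|-\gamma$ on $K$. Consequently,
\begin{equation}\label{detect}
\max_{i\le n}|\ang{z_i,x}|\ge2\gamma\quad\text{for all }x\in P.
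\end{equation}

\emph{Step 5.} Consider a finite subset of $K$ with mutual distances at least $2\eps$. Apply \eqref{detect} to the set $P\subset K_\eps$ of its normalized differences $\eps(x-x')/\|x-x'\|$. The mapping $x\mapsto(\ang{z_i,x})_{i\le n}$ sends the subset injectively to a $4\gamma$-separated subset of $[-1,1]^n$. Its cardinality is therefore bounded in terms of $\eps$, so $K$ is totally bounded.

We can now apply \eqref{detect} to a finite $\gamma$-net $P$ of $K_\eps$; if $K_\eps$ is empty, there is nothing to prove. We obtain $\max_i|\ang{z_i,x}|\ge\gamma$ on $K_\eps$, and hence for all $x\in K$ with $\|x\|\ge\eps$. Since $\eps\le1/2$, we have $n\le\eps^{-m}$ and $\gamma\ge\eps^m$ for some $m$ independent of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TA}]
Each assertion is invariant under dilations of $K$, so we assume that $K\subset\B_X$.

(i) $\Rightarrow$ (ii) was observed in Section~\ref{S2}.

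(ii) $\Rightarrow$ (iii). By Proposition~\ref{P2} with $q^*=+\infty$, there is a $q>0$ for which $K$ is not $q$-unstable. By Lemma~\ref{L1}, the hypothesis of Lemma~\ref{L2} is satisfied.

(iii) $\Rightarrow$ (iv). For each $j\ge1$, take the functionals corresponding to $\eps=2^{-j}$ and multiply them by $2^{-j(m+1)}$. Together they form a sequence $(w_i)$ with $\sum_i\|w_i\|\le1$. If $x\in K$ and $2^{-j}\le\|x\|\le2^{1-j}$, then $\sup_i|\ang{w_i,x}|\ge2^{-j(2m+1)}\ge(\|x\|/2)^{2m+1}$. After multiplying the sequence by a constant, we obtain (iv) with $2m+1$ in place of $m$.

(iv) $\Rightarrow$ (i). Applying (iv) to $(x-x')/2$ gives
\begin{equation}\label{bih}
\|x-x'\|^m\le2^{m-1}\sup_i|\ang{w_i,x-x'}|\quad\text{for all }x,x'\in K.
\end{equation}
Since $\|w_i\|\to0$, this shows that $K$ is totally bounded, and hence compact. The series $Z=\sum_i\zeta_iw_i$ converges absolutely almost surely. Apply Proposition~\ref{P1} with $r=1$ and $c_i=(\sum_j\|w_j\|)^{-1}$. By \eqref{growth} and \eqref{bih}, $f_y$ has a global $2m$-order sharp minimizer for each $y\in G$. The union of the closed sets $G$ over $t=1,1/2,1/3,\ldots$ contains $y_0+Z$ almost surely, for every $y_0$. Its complement is therefore Haar null.
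\end{proof}

\begin{remark}
Conditions of the type (iii) are known from the theory of linear embeddings of sets of finite fractal dimension; cf. the thickness exponent of Hunt and Kaloshin \cite{HK} and, more closely, the dual thickness of Robinson \cite{Rob}. Theorem~\ref{TA} shows that such a condition is necessary as well as sufficient for H\"older stability in optimization. No reflexivity, smoothness or type assumption is imposed on $X$.
\end{remark}

The next example shows that compactness alone gives no H\"older rate.

\begin{example}
Let $X=Y=\ell_2$ with unit vectors $e_k$, and let $K:=\{x\mid\sum_k|x_k|\log(k+2)\le1\}$. This set is compact. If (iv) held, then $\sup_i|\ang{w_i,e_k}|\ge\log^{1-m}(k+2)$ for all $k$. This is impossible, since $\sum_k\sum_i\ang{w_i,e_k}^2<+\infty$. Hence there is a convex problem on $K$ whose solution mapping has no order of isolated calmness on a set of parameters that is not Haar null.
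\end{example}

\section{The critical order of solid sets}\label{S5}

In this section, $X=Y=\ell_2$ unless stated otherwise. The set $K$ is \emph{solid} if $x\in K$ and $|u_i|\le|x_i|$ for all $i$ imply $u\in K$. For $q\ge1$, consider the condition
\[
(\mathrm C_q)\qquad\text{there is a positive sequence }\lambda\in\ell_{2q}\text{ with }\ \sum_i|x_i/\lambda_i|^{2q/(q+1)}\le1\ \text{ for all }x\in K,
\]
and put $q^*(K):=\inf\{q\ge1\mid(\mathrm C_q)\text{ holds}\}$.

\begin{theorem}\label{TB}
Let $K\subset\ell_2$ be bounded, closed, convex and symmetric, and $K\ne\{0\}$.
\begin{enumerate}
\item
Suppose that $q\ge1$ and $(\mathrm C_q)$ holds, and put $Z:=(\lambda_i^q\zeta_i)_i$. For all $f\in\F(K)$, $y_0\in\ell_2$ and $\tau>0$, with probability at least $\exp(-3\cdot2^q\tau)$ the function $f_{y_0+Z}$ has a global $(q+1)$-order sharp minimizer with modulus $\tau$. In particular, $f_y$ has a global $(q+1)$-order sharp minimizer for almost every $y$.
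\item
Suppose that $K$ is solid. Then there are a convex $f\in\F(K)$ and a set $N$, not Haar null, such that $S_f$ does not have the $q$-order isolated calmness property at $(y,\bar x)$ for any $y\in N$, $\bar x\in S_f(y)$ and $q\in(0,q^*(K))$.
\end{enumerate}
As a consequence, $q(K)=q^*(K)$ whenever $K$ is solid.
\end{theorem}

Part (ii) needs two lemmas. The first one finds many disjoint cubes in $K$. We write $\mathbf 1_I$ for the indicator of a set $I\subset\N$.

\begin{lemma}\label{L3}
Let $K\subset\B_X$ be solid, $p\ge1$ and $0<q<p$, and suppose that $(\mathrm C_p)$ fails. Then, for all $n_0\in\N$ and $A>0$, there are $a>0$, $k,M\in\N$ and pairwise disjoint $k$-element sets $I_1,\ldots,I_M\subset\{i\mid i>n_0\}$ such that
\[
a\mathbf 1_{I_\alpha}\in K\quad(\alpha=1,\ldots,M)\qquad\text{and}\qquad a^{2q}k^{q+2}M>A.
\]
\end{lemma}

\begin{proof}
Suppose that, for some $n_0$ and $A$, all such families satisfy $a^{2q}k^{q+2}M\le A$. For integers $l,n\ge0$, write $a=2^{-l}$ and $k=2^n$. Choose a maximal family for these values, and let $J_{l,n}$ be its union, possibly empty. Then $|J_{l,n}|\le Aa^{-2q}k^{-q-1}$. If $J_{l,n}\ne\emptyset$, then $k^{q+2}\le Aa^{-2q}$, and hence
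\begin{equation}\label{range}
n\le C(l+1),\qquad a^2k\le C\,2^{-4l/(q+2)}.
\end{equation}
Define $\lambda_i>0$ by
\[
\lambda_i^{2p}:=2^{-i}+\sum_{(l,n):\,i\in J_{l,n}}(l+1)^{-3}a^{2q}k^{q+1}.
\]
By \eqref{range}, $\sum_i\lambda_i^{2p}\le1+C\sum_l(l+1)^{-2}<+\infty$.

Let $x\in K$. To each $i>n_0$ with $x_i\ne0$, assign the number $l$ such that $2^{-l}\le|x_i|<2^{1-l}$. By solidity and maximality, $i\in J_{l,0}$. Assign to $i$ also the largest $n$ such that $i\in J_{l,n}$. Fewer than $2k$ indices receive a given pair $(l,n)$, since otherwise $2k$ of them would enlarge the family defining $J_{l,n+1}$. The contribution of these indices to $\sum_i|x_i/\lambda_i|^{2p/(p+1)}$ is at most
\[
2k\Big[(2a)^{2p}(l+1)^3a^{-2q}k^{-q-1}\Big]^{1/(p+1)}\le8(l+1)^3(a^2k)^{(p-q)/(p+1)}.
\]
By \eqref{range}, these bounds have a finite sum over the pairs with $J_{l,n}\ne\emptyset$. The indices $i\le n_0$ also contribute a bounded amount. Thus a multiple of $\lambda$ satisfies $(\mathrm C_p)$, a contradiction.
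\end{proof}

The second lemma produces near ties between distant vertices of a cube.

\begin{lemma}\label{L4}
There is an absolute constant $\Gamma>0$ with the following property. For each $k\in\N$, there are a set $W\subset\{-1,1\}^k$ and a random vector $\omega\in\R^k$ with $\|\omega\|\le1.1\sqrt k$ such that, for $\chi:=\max_{w\in W}\ang{w,\cdot}$ and every $z\in\R^k$ with $\|z\|\le\sqrt k/10$,
\[
\Prob\big(\Delta\chi(\omega+z,h)\ge\Gamma\ \text{ for some }h\text{ with }\|h\|\le8\Gamma/\sqrt k\,\big)\ge1/2.
\]
\end{lemma}

\begin{proof}
Let $W$ be a maximal subset of $\{-1,1\}^k$ with mutual Euclidean distances at least $\sqrt k/4$. Every sign vector lies within $\sqrt k/4$ of $W$. Hence $|W|\ge2$ and $\chi(g)\ge\|g\|_1-\sqrt k\|g\|/4$ for all $g\in\R^k$.

Let $\operatorname{gap}(y)$ be the difference between the two largest of the numbers $\ang{w,y}$, $w\in W$, attained at distinct points $w$ and $w'$, respectively. If $\operatorname{gap}(y)\le\Gamma$, put $h:=2\Gamma(w'-w)/\|w'-w\|^2$. Then $\|h\|\le8\Gamma/\sqrt k$ and
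\[
\Delta\chi(y,h)\ge\ang{w',y+h}+\ang{w,y-h}-2\ang{w,y}\ge\Gamma.
\]
It remains to ensure that $\operatorname{gap}(\omega+z)\le\Gamma$ with probability at least $1/2$.

Let $\nu$ be the standard Gaussian measure on $\R^k$, and let $E:=\{g\mid\|g\|\le1.1\sqrt k,\ \|g\|_1\ge0.7k\}$. Since $\sqrt{2/\pi}>0.7$, the law of large numbers gives a $k_0\ge100$ such that $\nu(E)\ge3/4$ for all $k\ge k_0$. Put $\Gamma:=k_0$. For $k<k_0$, take $\omega:=0$; then $\operatorname{gap}(z)\le k/5\le\Gamma$.

For $k\ge k_0$, let $g$ have law $\nu$, and put $\omega:=g$ if $g\in E$ and $\omega:=0$ otherwise. Let $D_w$ be the set of $g\in E$ such that $\chi(g+z)=\ang{w,g+z}$ and $\operatorname{gap}(g+z)>40$. For $g\in D_w$,
\[
\ang{w,g}\ge\chi(g)-2\sqrt k\|z\|\ge0.7k-0.275k-0.2k\ge k/5.
\]
Put $t:=20/k$. Since $t\ang{w-w',w}\le40$ for all $w'\in W$, the point $w$ is still the unique maximizer at $g-tw+z$. Hence the sets $D_w-tw$ are pairwise disjoint. Passing from $g\in D_w$ to $g-tw$ multiplies the Gaussian density by
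\[
\exp\big(t\ang{w,g}-t^2k/2\big)\ge\exp(4-200/k)\ge e^2.
\]
Therefore $\sum_w\nu(D_w)\le e^{-2}<1/4$. With probability at least $1/2$, we have $g\in E$ and $\operatorname{gap}(g+z)\le40\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TB}]
(i) Put $r:=2q/(q+1)\in[1,2)$ and $\theta:=2/(q+1)\in(0,1]$. Then $r+\theta=2$ and $q\theta=r$. The set $K$ is compact, because $\sum_{i>n}x_i^2\le\sup_{i>n}\lambda_i^2$ on $K$. Moreover, $\E\|Z\|^2=2\sum_i\lambda_i^{2q}<+\infty$. Proposition~\ref{P1} applies with $w_i:=\lambda_i^qe_i$ and $c_i:=\lambda_i^{-2q}$. For $v:=x-\bar x$, the sum in \eqref{growth} equals $\Sigma:=\sum_i\lambda_i^{q-r}|v_i|^{r+1}$. Since $v/2\in K$, H\"older's inequality gives
\[
\|v\|^2=\sum_i\big(\lambda_i^{q-r}|v_i|^{r+1}\big)^\theta\,|v_i/\lambda_i|^{r(1-\theta)}\le\Sigma^\theta\,2^{r(1-\theta)},
\]
that is, $\|v\|^{q+1}\le2^{q-r}\Sigma$. Thus \eqref{growth} implies $f_y(x)-f_y(\bar x)\ge2^{-q}t\|x-\bar x\|^{q+1}$. Taking $t=2^q\tau$ proves the probability estimate. Letting $\tau\downarrow0$ along a sequence proves the last assertion.

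(ii) Suppose first that $q^*(K)=1$. Take $v\in K\setminus\{0\}$, and put $f(tv):=t^2/2$ for $|t|\le1$ and $f:=+\infty$ elsewhere. On the open set $N:=\{y\mid|\ang{y,v}|<1\}$ we have $S_f(y)=\{\ang{y,v}v\}$, so isolated calmness fails there for every order $q<1$.

Now suppose that $q^*(K)>1$ and $K\subset\B_X$. By Proposition~\ref{P2}, it suffices to show that $K$ is $q$-unstable for each $q\in(0,q^*(K))$. Let $F$ and $L$ be given. Choose $n_0$ such that
\begin{equation}\label{tail}
\sum_{i>n_0}z_i^2\le(2\rho_0)^2=10^{-6}\quad\text{for all }z\in F+\rho_0\B_Y.
\end{equation}
Apply Lemma~\ref{L3} with some $p\in(\max\{q,1\},q^*(K))$ and a large number $A$, to be fixed below. With $\eps:=a\sqrt k\le1$, we have $\eps^{2q}k^2M>A$.

Write $y^\alpha\in\R^k$ for the restriction of $y$ to $I_\alpha$. Let $\chi$ and $\omega$ be as in Lemma~\ref{L4}. With $\mathbf 1:=(1,\ldots,1)\in\R^k$ and $u:=\mathbf 1/(2\sqrt k)$, define
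\[
\phi(v):=\frac a2\ang{\mathbf 1,v}+\frac a4\chi(v-u)\quad(v\in\R^k),\qquad\varphi(y):=\max_{\alpha\le M}\phi(y^\alpha).
\]
By solidity, $\varphi$ is $K$-polyhedral. The function $\phi$ is $\eps$-Lipschitz, with $\phi(u)=\eps/4$ and $\phi(0)\le\eps/8$. Put $s:=1/(50\sqrt{kM})$. Choose $\alpha$ uniformly in $\{1,\ldots,M\}$, independently of $\omega$. Let $\xi$ be equal to $u+s\omega$ on $I_\alpha$ and to zero elsewhere. The values of $\xi$ lie in a compact subset of $\B_Y$.

Fix $z\in F+\rho_0\B_Y$ and put $y:=\xi+z$. By \eqref{tail}, with probability at least $1/2$ the index $\alpha$ satisfies
\[
\|z^\alpha\|\le10^{-3}\sqrt{2/M}\le s\sqrt k/10.
\]
For such an $\alpha$, we have $\|y^\alpha-u\|\le1.2s\sqrt k\le0.024$, while $\|y^{\alpha'}\|\le0.001$ for $\alpha'\ne\alpha$. Hence $\varphi(y)=\phi(y^\alpha)$. Apply Lemma~\ref{L4} to $z^\alpha/s$, multiply the resulting increment by $s$, and place it on $I_\alpha$. With conditional probability at least $1/2$, this gives an $h\in\ell_2$ such that
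\[
\|h\|\le\delta:=\frac{8\Gamma s}{\sqrt k},\qquad\Delta\varphi(y,h)\ge\Delta\phi(y^\alpha,h^\alpha)\ge\frac{as\Gamma}4=\frac{\eps\delta}{32}.
\]
Finally, $\delta\le\Gamma/(k\sqrt M)\le\Gamma A^{-1/2}\eps^q$. If $A$ is large enough in terms of $L$ and $q$, then $\delta\le1$ and $L\delta^{1/q}<\eps/32$. Hence $y\in U(\varphi,q,L)$ with probability at least $1/4$.
\end{proof}

The next corollary applies the formula to sets which are only comparable to solid ones, block by block. Write $\ell_2$ as the orthogonal sum of coordinate blocks $\R^{N_j}$, $j\ge0$, with projections $\Pi_j$. Let $K_j\subset\R^{N_j}$ be nonzero compact convex sets invariant under permutations and sign changes of the coordinates. Put
\[
R_j(q):=N_j^{1/(2q)}\max_{x\in K_j}\|x\|_{2q/(q+1)}.
\]

\begin{corollary}\label{C1}
Let $q_0\ge1$.
\begin{enumerate}
\item If $\Pi_jK\subset CK_j$ for all $j$, and $R_j(q)$ tends to zero geometrically for every $q>q_0$, then $q(K)\le q_0$.
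\item If $cK_j\subset K$ for all $j$, and $\sup_jR_j(q)=+\infty$ for every $q\in[1,q_0)$, then $q(K)\ge q_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $r:=2q/(q+1)$.

(i) Let $R_j(q)\le C\,4^{-\delta j}$ with $\delta>0$. Put $\lambda_i:=2^{-\delta j}N_j^{-1/(2q)}$ on the $j$th block. Then $\lambda\in\ell_{2q}$, and $\sum_i|x_i/\lambda_i|^r\le C\sum_j(2^{\delta j}R_j(q))^r<+\infty$ uniformly on $K$. Hence $(\mathrm C_q)$ holds.

(ii) The closed convex hull $K'$ of the sets $cK_j$ is solid and lies in $K$. Suppose that $K'$ satisfies $(\mathrm C_q)$. Let $x\in cK_j$. Averaging over the permutations of the $j$th block and using Jensen's inequality, we get
\[
1\ge\|x\|_r^r\,\frac1{N_j}\sum_i\lambda_i^{-r}\ge\|x\|_r^r\Big(\frac1{N_j}\sum_i\lambda_i^{2q}\Big)^{-r/(2q)},
\]
with both sums over that block. Thus $cR_j(q)\le\|\lambda\|_{2q}$ for all $j$, so $q\ge q_0$. By Theorem~\ref{TB}, $q(K)\ge q(K')=q^*(K')\ge q_0$.
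\end{proof}

\begin{example}\label{Esob}
Let $X=Y=L^2(\mathbb T^d)$, and let $K$ be the unit ball of the Sobolev space $W^{s,p}(\mathbb T^d)$, where $1<p<+\infty$ and $s>d(1/p-1/2)_+$. Take a sufficiently smooth periodic orthonormal wavelet basis, grouped by levels, so that $N_j\asymp2^{jd}$. The wavelet description of the Besov spaces and the inclusions $B^s_{p,1}\subset W^{s,p}\subset B^s_{p,\infty}$ (see \cite{Tri}) give both inclusions of Corollary~\ref{C1} with $K_j:=\{x\mid\|x\|_p\le2^{-j(s+d/2-d/p)}\}$. Then $R_j(q)\asymp2^{j\kappa}$, where
\[
\kappa=\max\Big\{\frac dq-s,\ \frac d{2q}-s-\frac d2+\frac dp\Big\}.
\]
Therefore
\[
q(K)=\max\Big\{1,\ \frac ds,\ \frac d{2s+d-2d/p}\Big\}.
\]
In particular, for problems with bounded domain in $H^1(\mathbb T^d)$, the critical order of sharp minima in $L^2$ is $d+1$.
\end{example}

\section{Multipliers in linear semi-infinite optimization}\label{S6}

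We now consider the model of \cite[Section~4]{KLYZ} with index set $T:=\mathbb T^d$:
\[
P(\bar c,b):\qquad\text{minimize}\quad\ang{\bar c,x}\quad\text{subject to}\quad\ang{a_t,x}\le b_t,\quad t\in T.
\]
The vector $\bar c\in\R^n$ and the continuous function $t\mapsto a_t\in\R^n$ are fixed. The right-hand side $b$ varies in $Y:=H^s(T)\subset C(T)$, where $s>d/2$. The dual problem is to minimize $\int b\,d\mu$ over the set $\mathcal M$ of finite nonnegative measures on $T$ satisfying $\int a_t\,d\mu(t)=-\bar c$. We regard its solution set $\mathcal D(b)$ as a subset of $X:=H^{-s}(T)$.

\begin{proposition}\label{Pmeas}
The set $K\subset H^{-s}(T)$ of signed measures of total variation at most $1$ has critical order $q_0:=\max\{1,\,d/(2s-d)\}$.
\end{proposition}

\begin{proof}
Take a sufficiently smooth periodization $(\psi_{j,i})$ of a compactly supported orthonormal wavelet basis. The coordinates $2^{-js}\ang{\psi_{j,i},\mu}$ identify $H^{-s}(T)$ with $\ell_2$ up to an equivalent norm \cite{Tri}. We have $\sum_i|\psi_{j,i}(t)|\le C2^{jd/2}$ and $\|\psi_{j,i}\|_{L^1}\le C2^{-jd/2}$. These bounds give both inclusions of Corollary~\ref{C1} with $K_j:=\{x\mid\|x\|_1\le2^{j(d/2-s)}\}$. It remains to note that $R_j(q)\asymp2^{j(d/(2q)+d/2-s)}$.
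\end{proof}

Recall that the Slater condition holds for $P(\bar c,b)$ if $\ang{a_t,\hat x}<b_t$ for some $\hat x$ and all $t\in T$. The next theorem requires no smoothness of $a_t$ and no assumption on the active indices.

\begin{theorem}
Let $s>d/2$ and $\mathcal M\ne\emptyset$. For almost every $\bar b\in H^s(T)$ such that $P(\bar c,\bar b)$ satisfies the Slater condition, $\mathcal D(\bar b)$ is a singleton $\{\bar\mu\}$, and $\mathcal D:H^s(T)\rightrightarrows H^{-s}(T)$ has the $q$-order isolated calmness property at $(\bar b,\bar\mu)$ for every $q>\max\{1,\,d/(2s-d)\}$.
\end{theorem}

\begin{proof}
Fix $\mu_0\in\mathcal M$. For an integer $R>\mu_0(T)$, the set $\mathcal M_R:=\{\mu\in\mathcal M\mid\mu(T)\le R\}$ is weak$^*$ compact, and hence closed in $H^{-s}(T)$. Apply Proposition~\ref{Pmeas} to its indicator function with $y=-b$, for all such $R$ and all rational $q>q_0$. Outside one Haar null set of parameters $\bar b$, the conclusion holds with every $\mathcal M_R$ in place of $\mathcal M$.

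Let $\hat x$ be a Slater point for $\bar b$. There is an $\eta>0$ such that $b_t-\ang{a_t,\hat x}\ge\eta$ for all $t$ and all $b$ near $\bar b$. If $\mu\in\mathcal M$ and $\int b\,d\mu\le\int b\,d\mu_0$, then
\[
\eta\,\mu(T)\le\int b\,d\mu+\ang{\bar c,\hat x}\le\int b\,d\mu_0+\ang{\bar c,\hat x}.
\]
Hence, for some $R$ and all $b$ near $\bar b$, the minimizers over $\mathcal M$ and over $\mathcal M_R$ coincide.
\end{proof}

\begin{remark}
Proposition~\ref{Pmeas} also applies to the invariant probability measures of any continuous mapping of $\mathbb T^d$ into itself. For potentials in $H^s$, $s>d/2$, it adds a H\"older rate to Morris's theorem \cite{Mor} on prevalent uniqueness of maximizing measures. The order $q_0$ is optimal for the whole class $\F(K)$. We do not claim that it is optimal for this subclass or for the dual problems above.
\end{remark}

\section{Sharp minimizers of total variation penalty functions}\label{S7}

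Let $\Omega:=(0,1)^d$ and $X=Y=L^2(\Omega)$. We write $|Du|(\Omega)$ for the total variation of $u$.

\begin{proposition}\label{Pbv}
The set $K:=\{u\mid\|u\|_\infty\le1,\ |Du|(\Omega)\le1\}$ has critical order $q(K)=2d-1$.
\end{proposition}

\begin{proof}
Use the Haar basis, with the constant function included in level $0$. Level $j$ consists of $N_j\asymp2^{jd}$ functions. Each of them is supported on a dyadic cube $Q$ of side $2^{-j}$, has absolute value $2^{jd/2}$ there, and has total variation at most $C2^{j(1-d/2)}$. At most $2^d$ of them share a cube. The corresponding coefficient of $u$ has absolute value at most $2^{-jd/2}\|u\|_\infty$. For a nonconstant Haar function it is also at most $C2^{j(d/2-1)}|Du|(\operatorname{int}Q)$, by the Poincar\'e inequality. Hence both inclusions of Corollary~\ref{C1} hold with
\[
K_j:=\big\{x\in\R^{N_j}\mid\|x\|_\infty\le2^{-jd/2},\ \|x\|_1\le2^{j(d/2-1)}\big\}.
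\]
For $r\ge1$, the norm $\|x\|_r$ is maximized on $K_j$ by a vector with $2^{j(d-1)}$ entries equal to $2^{-jd/2}$. With $r=2q/(q+1)$, this gives $R_j(q)\asymp2^{j(2d-1-q)/(2q)}$.
\end{proof}

\begin{theorem}
Let $g:L^2(\Omega)\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and let $\rho>0$. Put $f(u):=g(u)+\rho|Du|(\Omega)$ if $\|u\|_\infty\le1$, and $f(u):=+\infty$ otherwise. If $f$ is proper, then, for almost every $y\in L^2(\Omega)$, the function $f_y$ has a unique minimizer, and it is a global $q$-order sharp minimizer for every $q>2d$.
\end{theorem}

\begin{proof}
For large $R\in\N$, let $f^R$ agree with $f$ where $|Du|(\Omega)\le R$ and be $+\infty$ elsewhere. Then $f^R\in\F(RK)$, with $K$ as in Proposition~\ref{Pbv}. Outside one Haar null set of parameters $y$, each $f^R_y$ has a global $q$-order sharp minimizer for every $q>2d$. Fix such a $y$. Since $g$ is bounded below and $|\ang{y,u}|\le\|y\|$ on $\dom f$, there is an $R$ such that $f_y(u)\ge\inf f_y+1$ whenever $|Du|(\Omega)>R$. The diameter of $\dom f$ is at most $2$. Hence a global $q$-order sharp minimizer of $f^R_y$ with modulus $\tau$ is one of $f_y$ with modulus $\min\{\tau,2^{-q}\}$.
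\end{proof}

\begin{example}
Let $g$ be the indicator function of the set of $\{0,1\}$-valued functions. The problem is then to minimize $J(E):=\rho\operatorname{Per}(E;\Omega)-\int_Ey$ over measurable sets $E\subset\Omega$. For almost every $y\in L^2(\Omega)$, there is a minimizer $\bar E$, unique up to null sets, and for every $\kappa>d$ there is a $\tau>0$ such that
\[
J(E)-J(\bar E)\ge\tau\,|E\,\triangle\,\bar E|^\kappa\quad\text{for all measurable }E\subset\Omega.
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{Ale} Alexandrov, A.D.: Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State Univ. Ann., Math. Ser. \textbf{6}, 3--35 (1939)

\bibitem{BV} Beier, R., V\"ocking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. \textbf{35}, 855--881 (2006)

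\bibitem{Chr} Christensen, J.P.R.: On sets of Haar measure zero in abelian Polish groups. Israel J. Math. \textbf{13}, 255--260 (1972)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. \textbf{26}, 513--534 (2016)

\bibitem{Fri} Friedlander, M.P.: Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026)

\bibitem{HK} Hunt, B.R., Kaloshin, V.Yu.: Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. Nonlinearity \textbf{12}, 1263--1275 (1999)

\bibitem{HSY} Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. Bull. Amer. Math. Soc. \textbf{27}, 217--238 (1992)

\bibitem{Jen} Jensen, R.: The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. Arch. Rational Mech. Anal. \textbf{101}, 1--27 (1988)

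\bibitem{KLYZ} Kruger, A.Y., L\'opez, M.A., Yang, X., Zhu, J.: Isolated calmness and sharp minima via H\"older graphical derivatives. arXiv:2106.08149 (2021)

\bibitem{LT} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)

\bibitem{MM} Matou\v sek, J., Matou\v skov\'a, E.: A highly non-smooth norm on Hilbert space. Israel J. Math. \textbf{112}, 1--27 (1999)

\bibitem{Mor} Morris, I.D.: Prevalent uniqueness in ergodic optimisation. arXiv:2003.08762 (2020)

\bibitem{MVV} Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica \textbf{7}, 105--113 (1987)

\bibitem{Ota} Ota, H.: Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233 (2026)

\bibitem{Rob} Robinson, J.C.: Linear embeddings of finite-dimensional subsets of Banach spaces into Euclidean spaces. Nonlinearity \textbf{22}, 711--728 (2009)

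\bibitem{Ste} Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. \textbf{236}, 171--176 (1978)

\bibitem{TaS} Ta-Shma, N.: A simple proof of the isolation lemma. Electronic Colloquium on Computational Complexity, Report TR15-080 (2015)

\bibitem{Tri} Triebel, H.: Function Spaces and Wavelets on Domains. European Mathematical Society, Z\"urich (2008)

\bibitem{Wan} Wang, Z.: Second-order differentiability of convex functions in infinite dimensions. arXiv:2612.00623 (2026)

\end{thebibliography}

\end{document}
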